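# Nearly Tight Bounds on $K$ in Strong $K$-Step Opacity for Strongly Connected Secret-Lossless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the exponential upper bound of Han, Zhang, and Li on the value of $K$ in strong $K$-step opacity ($K$-SSO) can be lowered. We consider systems with $n$ states, $m$ of them non-secret ($0<m<n$), and at least one observable transition. We first prove a lower bound on the uncertainty that $K$-SSO requires. If a strongly connected system is $K$-SSO with $K\ge n$, then some observation of length at most $K$ is consistent with at least $m^{-2}(1+1/m)^{\lfloor (K-n)/2n\rfloor}$ histories of secret visits, even when its first and last states are disclosed. Call a system secret-lossless if these data always determine the history. For strongly connected secret-lossless systems, the bound $n2^m-1$ on $K$ thus drops to $O(nm\log m)$, and it cannot drop below $n(n-1)/2$ when $m=n-1$. For secret-lossless systems whose only initial state lies on a cycle through a secret state and an observable event, we show that the optimal bound is $\Theta(n^2)$. Finally, an example shows that neither strong connectivity nor secret-losslessness alone gives a subexponential bound.

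## I. Introduction

A discrete-event system is opaque if an intruder who knows its model and sees some of its events can never be certain of its secret. Standard $K$-step opacity [2] hides the secret at each of the last $K$ observation instants separately. Strong $K$-step opacity ($K$-SSO), introduced by Falcone and Marchand [4], hides whether a secret state was visited at all during that window.

In a finite system, increasing $K$ beyond some value no longer changes the property. For the standard notion and $n$ states, the value $2^n-2$ suffices [3]. For the strong notion, Ma, Yin, and Li [5] obtained $n(2^n-1)$. Han, Zhang, and Li [1] then verified $K$-SSO with a concurrent composition that is independent of $K$. From it they derived the bound $|\hat X|2^m-1$, where $m$ is the number of non-secret states and $\hat X$ is the set of states reachable from secret states. For a strongly connected system, this bound is $n2^m-1$. Related work includes another $K$-independent algorithm [7], enforcement methods [6], and conditional lower bounds on verification time [8].

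We ask what a system must be like in order to remain strongly opaque over a long window. The *history* of a run records the steps in which it visits secret states. A system is *secret-lossless* if the first state, the observation, and the last state of a run determine its history. This can be tested in polynomial time, and it holds in every unambiguous system. Assuming throughout that there is a secret state, a non-secret state, and an observable transition, our contributions are as follows.

- In every strongly connected system, $K$-SSO with $K\ge n$ forces at least $m^{-2}(1+1/m)^{\lfloor (K-n)/2n\rfloor}$ different histories with the same observation and the same end states (Theorem 3.1).
- For strongly connected secret-lossless systems, the factor $2^m$ in the bound of [1] can be replaced by $O(m\log m)$. In terms of $n$, the optimal bound lies between $n(n-1)/2$ and $O(n^2\log n)$ (Theorem 3.2). For strongly connected systems, the weaker assumption that no secret visit has a non-secret bypass still gives $O(n^2m^2)$ (Theorem 3.3).
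- For secret-lossless systems whose only initial state lies on a cycle through a secret state and an observable event, the optimal bound is $\Theta(n^2)$. The lower bound is attained by deterministic automata with one secret state, two observable events, and one unobservable event (Theorem 3.4).

The closest earlier results come from outside opacity. In symbolic dynamics, a finite-to-one code preserves entropy, and a proper subshift of an irreducible shift of finite type has smaller entropy [9]. This explains why a strongly connected unambiguous system must eventually reveal a secret visit. It gives no polynomial bound, because the entropy gap can be exponentially small.

A *killing word* of an automaton is a word that labels no run. Kiefer and Mascle [10] proved that an unambiguous automaton with a killing word has one of length $O(n^5)$. Chandelkar and Chadha [11] obtained $O(n^2)$ when every strongly connected component has a state meeting all its cycles. However, a word that kills the non-secret part of a system reveals the secret only if the whole system can generate it, which these results do not guarantee. Our counting argument inserts loops into runs, a device also used in Kesten's pattern theorem [13] and in [11]. Our bound is polynomial because we count words over an alphabet of secret loops, one for each state, in place of words over the events.

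Section II fixes the notation. Section III proves the results, and Section IV lists what remains open.

## II. Preliminaries

A system is a nondeterministic finite-state automaton $G=(X,\Sigma,\delta,X_0)$ in which every state is reachable from $X_0$. The event set $\Sigma$ is partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$. The projection $P$ erases the unobservable events. The *observation* of a run $x\xrightarrow{s}x'$ is $P(s)$.

Let $X_S\subseteq X$ be the set of secret states, $n=|X|$, and $m=|X\setminus X_S|$. We always assume that $0<m<n$ and that $G$ has an observable transition. A run is *non-secret* if none of its states is secret. The system is *strongly connected* if every state is reachable from every state.

**Definition 2.1 ($K$-SSO [1]).** $G$ is $K$-SSO if, for every run $x_0\xrightarrow{s}x_1\xrightarrow{t}x_2$ with $x_0\in X_0$, $x_1\in X_S$, and $|P(t)|\le K$, there is a run $x_0'\xrightarrow{s'}x_1'\xrightarrow{t'}x_2'$ such that $x_0'\in X_0$, $P(s')=P(s)$, $P(t')=P(t)$, and $x_1'\xrightarrow{t'}x_2'$ is non-secret.

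Let $\kappa(G)$ be the least $K$ for which $G$ is not $K$-SSO, with $\kappa(G)=\infty$ if there is none. Then $G$ is $K$-SSO exactly when $K<\kappa(G)$. The bound of [1] says that $\kappa(G)\le|\hat X|2^m-1$ whenever $\kappa(G)$ is finite. The *optimal bound on $K$* for a class of systems is the largest finite value of $\kappa$ among its $n$-state members.

**Remark 2.1.** The notion of [4] implies Definition 2.1 [6, Remark 2], so our upper bounds on $\kappa$ apply to it as well. We do not use the equivalence with infinite-step opacity stated in [1], which does not hold in general for Definition 2.1 [6, Remark 6].

## III. Bounds on $K$ in strong $K$-step opacity

### A. Notion of secret history

A *step* is a run consisting of zero or more unobservable transitions followed by one observable transition. It is *secret* if it visits a secret state before taking its observable transition. A *path of length $\ell$* is a concatenation of $\ell$ steps, and its *label* is its observation. Thus the paths are the runs that are empty or end with an observable event.

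**Definition 3.1.** The *history* of a path is the set of indices of its secret steps. Let $h_G(\ell)$ be the largest number of different histories among paths that have the same first state, the same last state, and the same label of length at most $\ell$. The system $G$ is *secret-lossless* if $h_G(\ell)=1$ for all $\ell$.

We call $G$ *unambiguous* if a path is determined by its first state, label, and last state. Unambiguous systems are secret-lossless. They include all fully observed systems with a deterministic transition function, whatever the set $X_0$. The converse fails, since secret-losslessness does not restrict ambiguity among non-secret runs.

**Remark 3.1.** Secret-losslessness can be tested in polynomial time. By reachability along unobservable transitions, compute which secret and which other steps join each two states under each observable event. Form the graph on $X\times X$ whose edges are pairs of equally labeled steps. The system is secret-lossless if and only if no walk from the diagonal to the diagonal uses a pair in which exactly one step is secret.

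### B. A lower bound on the number of secret histories

In this subsection, $G$ is strongly connected. Let $Y$ be the set of states entered by observable transitions, and let $Z=Y\setminus X_S$.

**Lemma 3.1.** For all $x\in X$ and $y\in Y$, there is a path from $x$ to $y$ of length between $1$ and $n$. There is also a path from $x$ to $y$ of length less than $2n$ with a nonempty history.

*Proof.* Choose an observable transition into $y$, and precede it by a shortest run from $x$ to its source. This gives the first path. For the second, take a shortest run from $x$ to a secret state, followed by a path of the first kind from that state to $y$. ∎

We say that $G$ is *$\ell$-covered* if every word of length at most $\ell$ that labels a path starting in $Y$ also labels a non-secret path starting in $Z$.

**Lemma 3.2.** If $G$ is $K$-SSO and $K\ge n$, then $G$ is $(K-n)$-covered.

*Proof.* Let $w$ label a path $\pi$ starting at $y\in Y$, with $|w|\le K-n$. Take a run from $X_0$ to a secret state. Continue it by a path to $y$ of length $d$, where $1\le d\le n$, and then by $\pi$. Let $u$ be the label of the path of length $d$.

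Since $|uw|\le K$, Definition 2.1 gives a non-secret run with observation $uw$. Consider its part from just after the $d$-th observable event to just after the last one. This is a non-secret path labeled $w$, and it starts in $Z$. ∎

The next lemma is the core of the paper.

**Lemma 3.3.** If $G$ is $2nk$-covered for an integer $k\ge0$, then
$$h_G(2nk)\ \ge\ m^{-2}(1+1/m)^k .$$

*Proof.* Let $\mu=|Z|\le m$. Covering the empty word shows that $\mu\ge1$. By Lemma 3.1, fix for each $z\in Z$ a path $\lambda_z$ from $z$ to $z$ of length less than $2n$ with a nonempty history. Let $w_z$ be its label.

We now use $Z$ as an alphabet. For $v=z_1\cdots z_j\in Z^j$, put $\varphi(v)=w_{z_1}\cdots w_{z_j}$, and define
$$F_j=\{v\in Z^j:\ \varphi(v)\text{ labels a non-secret path starting in }Z\}.$$
A prefix of length $k-i$ of a word in $F_k$ belongs to $F_{k-i}$. Hence
$$|F_k|\le\mu^i\,|F_{k-i}|\qquad(0\le i\le k).\tag{1}$$

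For each $v=z_1\cdots z_j\in F_j$, fix a non-secret path $\rho_v$ that starts in $Z$ and is labeled $\varphi(v)$. Cut it into $j$ *blocks* labeled $w_{z_1},\dots,w_{z_j}$. The first and last states of $\rho_v$, and all states at the cuts, lie in $Z$.

Let $I\subseteq\{1,\dots,k\}$ and $v\in F_{k-|I|}$. We construct a word $v^I\in Z^k$ and a path $\rho_v^I$. Start at the first state of $\rho_v$ and process the positions $1,\dots,k$ in order.

- At a position outside $I$, write the next letter of $v$ and traverse the next block of $\rho_v$.
- At a position in $I$, write the current state $z\in Z$ as a letter and traverse the loop $\lambda_z$.

The path $\rho_v^I$ has label $\varphi(v^I)$ and length at most $2nk$, and it starts and ends in $Z$. Since $G$ is $2nk$-covered, $v^I\in F_k$. Taking $I=\{1,\dots,k\}$ and $v$ empty shows in particular that $F_k\ne\emptyset$.

We claim that the map
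$$(I,v)\ \longmapsto\ \big(v^I,\ \text{history of }\rho_v^I\big)$$
is injective. The word $v^I$ determines how the steps of $\rho_v^I$ are divided into $k$ consecutive segments. A segment contains a secret step if and only if its position is in $I$. So the image determines $I$, and deleting the positions in $I$ from $v^I$ recovers $v$.

For a fixed word in $F_k$, there are at most $\mu^2$ choices of first and last states in $Z$. Each choice admits at most $h_G(2nk)$ histories. Injectivity and (1) therefore give
$$\mu^2\,h_G(2nk)\,|F_k|\ \ge\ \sum_{i=0}^k\binom ki|F_{k-i}|\ \ge\ |F_k|\sum_{i=0}^k\binom ki\mu^{-i}\ =\ |F_k|\,(1+1/\mu)^k .$$
Dividing by $\mu^2|F_k|$ and using $\mu\le m$ completes the proof. ∎

**Theorem 3.1.** If $G$ is strongly connected and $K$-SSO with $K\ge n$, then
$$h_G(K)\ \ge\ m^{-2}\,(1+1/m)^{\lfloor (K-n)/2n\rfloor}.$$

*Proof.* Let $k=\lfloor (K-n)/2n\rfloor$. By Lemma 3.2, $G$ is $2nk$-covered. Apply Lemma 3.3 and use $2nk\le K$. ∎

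Definition 2.1 asks for only one alternative run at a time. Theorem 3.1 shows that strong connectivity turns this into exponentially many alternatives. They remain even if the intruder is told the state at both ends of the window.

### C. Bounds on $K$ for strongly connected systems

**Theorem 3.2.**

1. If $G$ is strongly connected and secret-lossless, then
$$\kappa(G)\le\lceil 2n(2m+1)\ln m\rceil+3n .$$
2. For every $n\ge2$, there is a strongly connected unambiguous system with $n$ states, one of them secret, for which $\kappa(G)\ge n(n-1)/2$.

*Proof.* 1) Let $K$ be the right-hand side. Then $k=\lfloor (K-n)/2n\rfloor>(2m+1)\ln m$. Since $\ln(1+1/m)\ge 2/(2m+1)$, we have $(1+1/m)^k>m^2$. If $G$ were $K$-SSO, Theorem 3.1 would give $h_G(K)>1$, contradicting secret-losslessness.

2) We adapt Rystsov's quadratic example for automata with a zero [12]. Let $X=X_0=\{0,\dots,n-1\}$ and $X_S=\{0\}$. For $1\le i<n$, the observable event $\sigma_i$ exchanges the states $i-1$ and $i$ and fixes all others. This system is strongly connected and unambiguous. After every observation, all $n$ states are possible.

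Take any continuation $w$ with $|w|<n(n-1)/2$, and follow the runs labeled $w$ from the states $1,\dots,n-1$. Let $\Phi$ be the sum of the current states of those runs that have not yet visited $0$. Initially $\Phi=n(n-1)/2$. An event moves at most one run down, and only by one. A run leaves the sum only when its current state is $0$. Thus each event decreases $\Phi$ by at most one, so $\Phi>0$ after $w$. One of the runs is therefore non-secret, as Definition 2.1 requires. ∎

**Remark 3.2.** The system in part 2 satisfies standard $K$-step opacity for every $K$, because every observation can be continued from every state. So part 1 has no counterpart for the standard notion. The same system has $h_G\equiv1$. Hence Theorem 3.1 cannot hold with a bound of the form $n^{-O(1)}\exp(K/f(n))$ for any $f(n)=o(n^2/\log n)$.

**Remark 3.3.** If $K$ is at least the bound in part 1, a strongly connected system that passes the test of Remark 3.1 can be declared not $K$-SSO in polynomial time. Neither observer of [1] has to be constructed.

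Lemma 3.3 also has a consequence for killing words. Deleting a state from a fully observed, strongly connected, unambiguous automaton with $n\ge2$ states leaves an automaton with a killing word of length $O(n^2\log n)$. This word can be chosen to label a run of the original automaton. For such subautomata, this improves the $O(n^5)$ bound of [10].

A polynomial bound survives under a weaker assumption. A *bypass* is a pair of paths with the same first state, label, and last state, of which one is non-secret and the other has a nonempty history. A secret-lossless system has no bypass. The first half of the next proof adapts [10, Lemmas 10 and 11].

**Theorem 3.3.** If $G$ is strongly connected and has no bypass, then $\kappa(G)\le n+m(2n+mn^2)$.

*Proof.* Write $p\cdot w$ for the set of last states of paths labeled $w$ that start at $p$. Write $p*w$ for the corresponding set for non-secret paths.

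Fix $c\in Y$. Call $q$ a *companion* if $\{c,q\}\subseteq p\cdot w$ for some $p\in Y$ and some $w$. By Lemma 3.1, we may take $p=c$. By removing repeated pairs of states from the two paths, we may take $|w|<n^2$. Let $u_q$ be such a word.

Start with the empty word $g$. While some companion $q$ satisfies $q*g\not\subseteq c\cdot g$, replace $g$ by $u_qg$. Since $c\cdot u_qg\supseteq(c\cdot g)\cup(q*g)$, each replacement adds a non-secret state to $c\cdot g$. After at most $m$ replacements, we have $|g|\le mn^2$, $c\in c\cdot g$, and
$$q*g\subseteq c\cdot g\quad\text{for every companion }q.\tag{2}$$

Suppose that $G$ is $K$-SSO for $K=n+m(2n+mn^2)$. Let $v$ label a path starting in $Y$, with $|v|\le K-n$. By Lemma 3.2, $v$ labels a non-secret path from some $p\in Z$ to some state $p'$. By Lemma 3.1, there is a path from $p'$ to $c$ with a nonempty history and a label $y$ with $|y|<2n$.

Every state of the nonempty set $c\cdot g$ is then reached from $p$ by a path labeled $vyg$ with a nonempty history. A non-secret path labeled $vyg$ from $p$ would be at a companion after $vy$. By (2), it would end in $c\cdot g$ and so form a bypass. Hence $p*vyg=\emptyset$, although $p*v\neq\emptyset$ and $vyg$ labels a path from $p$.

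Start with $v$ empty and repeatedly replace $v$ by $vyg$. Each round strictly shrinks the set $\{p\in Z:p*v\ne\emptyset\}$. After at most $m$ rounds, this set is empty and $|v|\le K-n$. This contradicts Lemma 3.2. ∎

### D. A tight bound for a known initial state

When the initial state is known and the system can return to it after a secret visit, the logarithm disappears. Strong connectivity is not assumed in this subsection.

**Theorem 3.4.** Consider the secret-lossless systems with $X_0=\{x_0\}$ in which some closed run at $x_0$ contains a secret state and an observable event.

1. Every such system satisfies $\kappa(G)\le2n(m+2)$.
2. For every $k\ge2$, there is such a system with $n=10k+7$ and $\kappa(G)>k^2$. It is deterministic and unambiguous, and it has one secret state, two observable events, and one unobservable event.

Hence the optimal bound on $K$ for this class is $\Theta(n^2)$.

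*Proof of 1).* Take shortest runs from $x_0$ to a secret state of the given closed run and back. If they contain no observable event, append a shortest closed run at $x_0$ through an observable transition. We obtain a closed run $\gamma$ at $x_0$ that visits a secret state and has an observation $y$ of length $L$, where $1\le L\le2n$.

Suppose that $G$ is $2n(m+2)$-SSO. Apply Definition 2.1 to $\gamma^{m+2}$ at a secret state in the first copy of $\gamma$. This gives a run $\rho$ from $x_0$ with observation $y^{m+2}$ that is non-secret from some point preceded by at most $L$ observable events.

Let $p_j$ be the state of $\rho$ just after its $jL$-th observable event. The states $p_2,\dots,p_{m+2}$ are non-secret, so $p_i=p_{i+d}$ for some $i\ge2$ and $d\ge1$. Thus there is a path $\rho_1$ from $x_0$ to $p_i$ labeled $y^i$, and a non-secret path $\rho_2$ from $p_i$ to itself labeled $y^d$.

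The two paths
$$\gamma^{(i+1)d}\rho_1\qquad\text{and}\qquad\rho_1\rho_2^{\,i+1}$$
have the same first state, label, and last state. The history of the second is contained in $\{1,\dots,iL\}$. In the first, the secret visit in the last copy of $\gamma$ is preceded by at least $iL$ observable events, so its history contains an index greater than $iL$. This contradicts secret-losslessness.

*Proof of 2).* Let $\Sigma_o=\{a,b\}$ and $\Sigma_{uo}=\{u\}$. The states are

- $c_i$ for $i\in\mathbb Z_{2k+1}$, forming the *main cycle*;
- two entry states $p$ and $q$;
- $p_i$ and $\bar p_i$ for $i\in\mathbb Z_{2k+2}$, forming the *$p$-part*;
- $q_i$ and $\bar q_i$ for $i\in\mathbb Z_{2k}$, forming the *$q$-part*.

There are $10k+7$ states. The initial state is $c_0$, and the only secret state is $c_1$. The transitions from the main cycle and the entry states are
$$c_0\xrightarrow{b}c_1,\qquad c_i\xrightarrow{a}c_{i+1}\ \ (i\ne0),\qquad c_0\xrightarrow{u}p\xrightarrow{u}q,\qquad p\xrightarrow{b}p_1,\qquad q\xrightarrow{b}q_1 .$$
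Inside the two parts, the transitions are as follows.

| State | Event $a$ | Event $b$ |
|---|---|---|
| $p_i$, $i\in\{-1,\dots,-(k-1)\}$ | $p_{i+1}$ | $p_{i+1}$ |
| $p_{-k}$ | $p_{-k+1}$ | undefined |
| any other $p_i$ | $p_{i+1}$ | $\bar p_{i+1}$ |
| $q_i$, $i\in\{1,\dots,k-1\}$ | $q_{i+1}$ | $q_{i+1}$ |
| $q_k$ | $q_{k+1}$ | undefined |
| any other $q_i$ | $q_{i+1}$ | $\bar q_{i+1}$ |
| $\bar p_i$ | $\bar p_{i+1}$ | $\bar p_{i+1}$ |
| $\bar q_i$ | $\bar q_{i+1}$ | $\bar q_{i+1}$ |

Every transition inside a part increases the index by one, and a run that reaches a barred state is never blocked. The main cycle has label $y=ba^{2k}$, whose length is $-1$ modulo $2k+2$ and $1$ modulo $2k$. Consider a path that enters a part from $c_0$ while reading $yy\cdots$. After $y^j$, for $1\le j\le k$, it is at $p_{-j}$ or at $q_j$. After $y^k$, it cannot read $b$.

*The system is unambiguous.* Paths with the same label can branch only at $c_0$ or $p$, and a path never leaves a part. Suppose that two distinct paths have the same first state, label, and last state. At their first difference, one of them must enter a part while the other stays on the main cycle. The second must then enter the same part later.

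From the branching point through this second entry, both paths read $y^jb$ for some $j\ge1$. The first path can do so only if $j<k$. At that moment the paths are at $p_{1-j}$ and $p_1$, or at $q_{1+j}$ and $q_1$. The indices differ, and their difference never changes afterwards. So the paths cannot end in the same state, a contradiction.

*The system is $k^2$-SSO.* Any observation that leads to $c_1$ also leads to $p_1$ and to $q_1$. All runs from $p_1$ and $q_1$ are non-secret. It therefore suffices to show that a word $w$ on which both runs are blocked has length greater than $k^2$.

Neither run visits a barred state, since both are eventually blocked. Let the $t$-th letter of $w$ be the first one that blocks one of them. This letter is $b$, and it is read at $p_t$ and $q_t$. It sends neither run to a barred state, so
$$t\equiv-i\pmod{2k+2},\qquad t\equiv j\pmod{2k},$$
for some $1\le i,j\le k$ with $\max\{i,j\}=k$.

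Write $t=g(2k+2)-i$ with $g\ge1$. Reducing modulo $2k$ gives $2g\equiv i+j\pmod{2k}$. Since $k<i+j\le2k$, it follows that $2g\ge i+j\ge k+1$. Therefore
$$|w|\ge t\ge(k+1)^2-k>k^2 .$$
This proves 2).

For other values of $n$, attach to $c_0$ a chain of at most nine new non-secret states under a new event; this changes neither unambiguity nor $\kappa$. The order $\Theta(n^2)$ follows. ∎

### E. Necessity of the assumptions

Neither assumption in Theorem 3.2 can simply be dropped. The following example steps through subsets in the manner of Burkhard [14], and it uses exponentially many events.

**Example 3.1.** Let $r\ge2$, and let $S_1,\dots,S_B$ be all the subsets of $\{1,\dots,r\}$ of size $\lfloor r/2\rfloor$. The system $G^-$ has states $1,\dots,r,z,x^*$, with $X_S=\{x^*\}$ and $X_0=S_1\cup\{x^*\}$. All its events are observable.

- For $j<B$, the event $e_j$ maps $S_j$ bijectively onto $S_{j+1}$ and all other states to $z$.
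- The event $e_B$ is undefined on $S_B$ and maps all other states to $z$.
- For $1\le i\le r$, the event $f_i$ maps $x^*$ to $i$ and all other states to $z$.

The system $G^-$ is unambiguous. Let $G^+$ be obtained by adding the single unobservable transition $z\xrightarrow{u}x^*$. Then $G^+$ is strongly connected.

In both systems, $z$ has a loop under every observable event. A visit to $x^*$ through the added transition is hidden by the run that stays at $z$. So only the initial visit to $x^*$ can violate Definition 2.1.

From $S_j$, every observable event other than $e_j$ sends some state to $z$. Hence $e_1\cdots e_B$ is the shortest word that labels no non-secret run from $S_1$. This word does label a run from $x^*$. With $n=r+2$, we obtain
$$\kappa(G^-)=\kappa(G^+)=\binom{n-2}{\lfloor (n-2)/2\rfloor}=\Omega(2^n/\sqrt n).$$

## IV. Concluding remarks

We proved that a strongly connected system can remain strongly $K$-step opaque only if the number of secret histories sharing an observation and end states grows exponentially in $K/(nm)$, up to a polynomial factor. For strongly connected secret-lossless systems, this lowers the bound on $K$ in [1] to $O(n^2\log n)$, which is within a logarithmic factor of optimal. For secret-lossless systems whose only initial state lies on a cycle through a secret state and an observable event, the optimal bound is $\Theta(n^2)$.

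Three questions remain open. We have not removed the logarithmic factor in Theorem 3.2. For strongly connected systems without a bypass, our bounds are $\Omega(n^2)$ and $O(n^4)$. Finally, the systems in Theorem 3.4(2) are not strongly connected, and we do not know whether quadratic order can be attained by secret-lossless systems that are strongly connected and have a single initial state.
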